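\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ic}{\mathbin{\square}}
\newcommand{\dual}[1]{\left\langle #1 \right\rangle}

\title{On the approximate symmetry of Bregman distances under integration and optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bregman distance is approximately symmetric if switching its arguments changes it by at most a factor $C$. Let $e^{-V}$ and $e^{-W}$ be probability densities with $V,W$ finite and convex on $\R^n$. We prove that approximate symmetry passes from $V$ and $W$ to the Brenier potential between these densities with the same constant, and that this is sharp. It also passes to marginals and to logarithmic Laplace transforms. We obtain scale-invariant H\"older estimates for the optimal map that do not depend on the dimension, for instance when $V,W$ are $\ell_p$-penalties, $1<p<\infty$, or convex polynomials of bounded degree. The result is a case of a transfer theorem for linear inequalities between values and gradients. As another case, if the Hessians of $V$ and $W$ have condition number at most $K$ at each point, then so does the derivative of the optimal map.
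\end{abstract}

\section{Introduction}
Let $J:\R^n\to\R$ be convex. Its Bregman distance with respect to a subgradient $\xi_x\in\partial J(x)$ is
\[ B_{\xi_x}(y,x)=J(y)-J(x)-\dual{\xi_x,y-x}, \]
and we write $B_J(y,x)$ if $J$ is differentiable at $x$. It is a standard error measure in variational regularization. It is symmetric for quadratic $J$, but not in general. Kindermann \cite{K18} asked when there is a constant $C\ge1$ with
\begin{equation}\label{main}
B_{\xi_y}(x,y)\le C\,B_{\xi_x}(y,x)\qquad\text{for all }x,y\text{ and all }\xi_x\in\partial J(x),\ \xi_y\in\partial J(y).
\end{equation}
We call such a function \emph{$C$-symmetric}. He showed that $\|\cdot\|_p^p$, $1<p<\infty$, is $C$-symmetric in every dimension, with
\begin{equation}\label{kind}
C=2\max\{p-1,\tfrac1{p-1}\}.
\end{equation}
The reciprocal of the best constant is the symmetry coefficient of \cite{BBT17}, which is studied for homogeneous functions in \cite{NG25}. Inequality \eqref{main} also belongs to the theory of the Monge--Amp\`ere equation. It is equivalent to the engulfing property of sections \cite{FM04}, a geometric form of Caffarelli's $C^{1,\alpha}$ estimate. There it is derived from a doubling condition on $\det D^2J$, with a constant that depends on $n$ \cite{C91,GH00}.

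The estimates in \cite{K18,NG25} use an explicit formula for $J$. Here we study \eqref{main} for functions that are defined by an integral or by a transport problem. Throughout, convex functions are finite on all of $\R^n$, and
\[ \mu=e^{-V}dx,\qquad \nu=e^{-W}dy \]
are probability measures with $V$ and $W$ convex. By \cite{B91,M95} there is a convex function $\varphi$, unique up to a constant, such that $T=\nabla\varphi$ pushes $\mu$ forward to $\nu$. It is called the Brenier potential, and $T$ is the optimal map for the quadratic cost. Our first result is the following.

\begin{theorem}\label{mainth}
If $V$ and $W$ are $C$-symmetric, then $\varphi$ is $C$-symmetric. Consequently, for every norm $\|\cdot\|$ on $\R^n$ with dual norm $\|\cdot\|_*$,
\begin{equation}\label{holder}
\|T(y)-T(x)\|_*\le 4\Big(\frac{\|y-x\|}{R}\Big)^{1/C}\sup_{\|z-x\|\le R}\|T(z)-T(x)\|_*
\end{equation}
whenever $0<\|y-x\|\le R$. For every $n$ and every $C\ge1$, the constant $C$ in the first conclusion cannot be lowered, and the exponent in \eqref{holder} cannot be raised above $2/C$.
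\end{theorem}

The hypothesis is unaffected by independent affine changes of variables in $V$ and in $W$. It holds for $\|Ax-b\|_p^p$, for sums of such terms, and, with $C=d^2$, for every convex polynomial of degree $d\ge2$. The resulting estimates depend neither on the coefficients nor on the number of variables.

The proof applies to many other inequalities. Fix an integer $m$, real numbers $a_{ij}$, and $n\times n$ matrices $M_{ij}$, $1\le i,j\le m$, such that $\sum_iM_{ij}=0$ for every $j$ and $\sum_jM_{ij}=0$ for every $i$. Set
\[ \Q_J(x_1,\dots,x_m)=\sum_{i,j}a_{ij}B_J(x_i,x_j)+\sum_{i,j}\dual{\nabla J(x_i),M_{ij}x_j}. \]
The \emph{switched} expression $\Q'_J$ has the coefficients $a'_{ij}=a_{ji}$ and $M'_{ij}=M_{ji}^\top$. We write $\Q_J\ge0$ if this inequality holds at all $m$-tuples of points where $J$ is differentiable.

\begin{theorem}\label{general}
If $\Q_V\ge0$ and $\Q'_W\ge0$, then $\Q_\varphi\ge0$.
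\end{theorem}

For finite convex potentials, this contains Caffarelli's contraction theorem \cite{C00}, which says that $D^2V\le I\le D^2W$ implies $D^2\varphi\le I$. We state two further cases. Since the densities are positive and locally Lipschitz, $T$ is a $C^1$ diffeomorphism \cite{CF19}; this fact is used only in the two corollaries. We say that $J$ has \emph{dilatation at most $K$} if $\partial_{ee}J\le K\partial_{e'e'}J$ in the sense of distributions for all Euclidean unit vectors $e,e'$.

\begin{corollary}\label{qc}
Let $K\ge1$. If $V$ and $W$ have dilatation at most $K$, then the optimal map is quasiconformal with the same constant:
\[ \lambda_{\max}(DT(x))\le K\,\lambda_{\min}(DT(x))\qquad\text{for all }x\in\R^n. \]
For $n\ge2$ the constant is sharp.
\end{corollary}

Only the ratio of the eigenvalues is restricted here. The Hessians of $V$ and $W$ may vanish or blow up, as for $|x|^p$. The second case concerns the Hessian metric of the transport problem, studied in \cite{Ko14}.

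\begin{corollary}\label{metric}
Let $p\ge2$. Suppose that, up to additive constants, $V$ and $W$ are finite sums of functions $|\ell|^r$ with $\ell$ affine and $\frac p{p-1}\le r\le p$. Then the Riemannian distance $d_\varphi$ of the metric $D^2\varphi$ satisfies
\[ d_\varphi(x,y)^2\le\dual{T(x)-T(y),x-y}\le p\,d_\varphi(x,y)^2. \]
It is complete and embeds into a Hilbert space with distortion at most $\sqrt p$.
\end{corollary}

Two ideas in the proofs come from earlier work. Writing a Gaussian integral as the value of a convex control problem is the basis of Borell's proof of the Pr\'ekopa--Leindler inequality \cite{Bo00}, and it was used for forward-reverse Brascamp--Lieb inequalities in \cite{CL21}. Passing from an integration theorem to Brenier maps by entropic regularization is due to Fathi, Gozlan and Prod'homme \cite{FGP20}, and was developed in \cite{CP23,GS25}. Our additional ingredient is the identity \eqref{identity} below. Being an identity, it allows coefficients of both signs in $\Q$.

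\section{Operations that preserve approximate symmetry}
We begin with some examples. Sums of $C$-symmetric functions and their compositions with affine maps are $C$-symmetric. Thus \eqref{kind} covers all Tikhonov functionals built from $\ell_p$-terms with $1<p<\infty$.

Next, let $J$ be a convex polynomial of even degree $d\ge2$, and let $g(s)$ be the second derivative of $s\mapsto J(x+s(y-x))$. Then $g\ge0$ and
\begin{equation}\label{taylor}
B_J(x,y)=\int_0^1s\,g(s)\,ds,\qquad B_J(y,x)=\int_0^1(1-s)\,g(s)\,ds .
\end{equation}
Gauss quadrature with $d/2$ nodes has positive weights and is exact for both integrals. Hence \eqref{main} holds with $C=\frac{1+\zeta}{1-\zeta}$, where $\zeta$ is the largest zero of the Legendre polynomial of degree $d/2$. For quartics this gives $C=2+\sqrt3$. In general $\zeta\le\cos\frac\pi{d+1}$ by \cite[Theorem 6.21.2]{Sz75}, so $C\le\cot^2\frac{\pi}{2d+2}\le d^2$.

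These examples explain why Theorem~\ref{mainth} does not follow from the dimension-free estimates of Caffarelli \cite{C00} and Kolesnikov \cite{Ko10}, or from their extension to general moduli by Gozlan and Sylvestre \cite{GS25}. Those estimates use a modulus of smoothness of $V$ and a modulus of convexity of $W$ that are uniform in space. The first modulus is infinite for $\|x\|_p^p$ with $p>2$, and the second is zero for $p<2$. Indeed, in our setting $T$ can grow faster than linearly and need not be uniformly continuous. For recent extensions of the contraction theorem in other directions, see \cite{AF26,Gw26}.

Let $\K$ and $\K'$ be the sets of convex functions with $\Q_J\ge0$ and $\Q'_J\ge0$, respectively. If $J$ and its conjugate $J^*$ are finite and differentiable and $\xi_i=\nabla J(x_i)$, then $B_J(x_i,x_j)=B_{J^*}(\xi_j,\xi_i)$, and therefore
\begin{equation}\label{dualf}
\Q_J(x_1,\dots,x_m)=\Q'_{J^*}(\xi_1,\dots,\xi_m).
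\end{equation}
We write $(J\ic q)(x)=\inf_z\{J(z)+q(x-z)\}$, and we let $\rho_\delta$ be a standard even mollifier at scale $\delta$. For convex $J$, the functions $J*\rho_\delta$ decrease to $J$ as $\delta\downarrow0$.

\begin{lemma}\label{closure}
\begin{enumerate}
\item[(i)] $\K$ is a convex cone that contains the affine functions. It is closed under the substitutions $x\mapsto tx+z$ with $t>0$, under mollification, and under pointwise convergence to a finite limit.
\item[(ii)] If $\K$ contains a function $J$ with $e^{-J}$ integrable, then it contains a positive definite quadratic form.
\item[(iii)] Let $q\in\K$ be a positive definite quadratic form and let $J\in\K$. Then $J\ic q\in\K$. If $J^*$ is finite, then $J^*\in\K'$.
\end{enumerate}
The same statements hold with $\K$ and $\K'$ interchanged.
\end{lemma}

\begin{proof}
(i) The gradient of a convex function is continuous on the set where it exists, so it suffices to check $\Q_J\ge0$ at almost every $m$-tuple. The expression $\Q_J$ is linear in $J$. By the conditions on $M_{ij}$, it vanishes for affine $J$ and satisfies
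\[ \Q_{J(t\,\cdot\,+z)}(x_1,\dots,x_m)=\Q_J(tx_1+z,\dots,tx_m+z). \]
Averaging over $z$ gives the claim on mollification. Finally, pointwise convergence of convex functions implies convergence of their gradients almost everywhere.

(ii) The function $J$ is coercive, hence so is $J_1=J*\rho_1\ge J$. For every $x$, the form
\[ h\mapsto\tfrac12\dual{D^2J_1(x)h,h}=\lim_{t\downarrow0}t^{-2}B_{J_1}(x+th,x) \]
belongs to $\K$ by (i). Since $J_1$ is not affine on any line, the kernels of these forms have trivial intersection. A finite sum of them is therefore positive definite.

(iii) The functions $J_\delta=J*\rho_\delta+\delta q$ belong to $\K$, are smooth and strongly convex, and decrease to $J$. By \eqref{dualf}, $J_\delta^*$ and $q^*$ belong to $\K'$. Since $J_\delta^*$ increases to $J^*$, the second claim follows from (i). Applying \eqref{dualf} again gives $J_\delta\ic q=(J_\delta^*+q^*)^*\in\K$, and these functions decrease to the finite function $J\ic q$.
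\end{proof}

The next lemma shows that \eqref{main} is an inequality of the form $\Q_J\ge0$.

\begin{lemma}\label{regular}
Suppose that $B_J(x,y)\le CB_J(y,x)$ at all points of differentiability. Then $J$ is differentiable everywhere, and hence $C$-symmetric. It has polynomial growth, and $T=\nabla J$ satisfies \eqref{holder}. If $e^{-J}$ is integrable, then $J$ grows superlinearly.
\end{lemma}

\begin{proof}
First let $J$ be differentiable and put $b(t)=B_J(x+th,x)$. Then $tb'(t)=b(t)+B_J(x,x+th)$ lies between $(1+\frac1C)b(t)$ and $(1+C)b(t)$. So for $t>0$,
\begin{equation}\label{growth}
t^{-1-1/C}b(t)\ \text{ is nondecreasing},\qquad t^{-1-C}b(t)\ \text{ is nonincreasing}.
\end{equation}
For general $J$ we apply this to $J*\rho_\delta$ with $\pm h$ and let $\delta\to0$. For $0<t\le1$ we get
\[ J(x+th)+J(x-th)-2J(x)\le t^{1+1/C}\big(J(x+h)+J(x-h)-2J(x)\big). \]
The left side is $o(t)$, so the convex function $J$ is differentiable. Both growth statements now follow from \eqref{growth}; for the second, take $x$ to be a minimizer of $J$.

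Fix $x$. Let $\omega(r)$ and $\beta(r)$ be the suprema of $\|T(x+h)-T(x)\|_*$ and of $B_J(x+h,x)$ over $\|h\|\le r$. Clearly $\beta(r)\le r\omega(r)$. Convexity gives $\dual{T(x+h)-T(x),h'}\le B_J(x+h+h',x)$, so $r\omega(r)\le\beta(2r)$. For $2r\le R$, \eqref{growth} yields
\[ \omega(r)\le\frac1r\Big(\frac{2r}R\Big)^{1+1/C}\beta(R)\le4\Big(\frac rR\Big)^{1/C}\omega(R). \]
For $R/2<r\le R$ this bound on $\omega(r)$ is trivial.
\end{proof}

We now turn to integration. The following proposition replaces a Gaussian integral by a minimization without leaving $\K$.

\begin{proposition}\label{effective}
Let $J\in\K$ have polynomial growth, and let $q\in\K$ be a positive definite quadratic form. Then there is $\tilde J\in\K$ such that
\begin{equation}\label{gauss}
-\log\int e^{-J(y)-q(x-y)}\,dy=(\tilde J\ic q)(x)\qquad\text{for all }x\in\R^n.
\end{equation}
\end{proposition}

\begin{proof}
Assume first that $J$ is smooth and that each of its derivatives of order at least two is bounded. Write $q(x)=\frac12\dual{Px,x}$, and let $G_t$ be a Brownian motion with covariance $tP^{-1}$. Put $U_s(x)=-\log\E e^{-J(x+G_s)}$. The left side of \eqref{gauss} is $U_1(x)$ plus a constant depending only on $q$. We omit this constant, as it can be added to $\tilde J$ at the end.

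Let $\mathcal H$ be the Hilbert space of progressively measurable $\R^n$-valued processes $u$ with $\E\int_0^1|u_t|^2dt<\infty$, and set
\[ F(x,u)=\E\Big[J\Big(x+G_1+\int_0^1u_t\,dt\Big)+\int_0^1q(u_t)\,dt\Big]. \]
We use the formula
\begin{equation}\label{control}
U_1(x)=\min_{u\in\mathcal H}F(x,u)
\end{equation}
of \cite{BD98,Bo00} and recall its proof in this setting. The function $U$ is smooth and solves $\partial_sU=\frac12\operatorname{tr}(P^{-1}D^2U)-q^*(\nabla U)$. It is convex in $x$ by Pr\'ekopa's theorem \cite{P73}. Its Hessian is an average of $D^2J$ minus a covariance matrix, so $\nabla U_s$ is Lipschitz uniformly in $s\in[0,1]$. With $X_t=x+G_t+\int_0^tu_s\,ds$, It\^o's formula gives
\[ F(x,u)=U_1(x)+\E\int_0^1q\big(u_t+P^{-1}\nabla U_{1-t}(X_t)\big)\,dt. \]
The last term vanishes when $X$ solves $dX_t=dG_t-P^{-1}\nabla U_{1-t}(X_t)\,dt$, an equation with Lipschitz drift. This proves \eqref{control}.

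Let $\mathcal H_0$ be the closed subspace of those $v\in\mathcal H$ with $\E\int_0^1v_t\,dt=0$. Each $u\in\mathcal H$ is the sum of a constant vector $\bar u$ and some $v\in\mathcal H_0$, and then $F(x,u)=F(x+\bar u,v)+q(\bar u)$. Hence $U_1=\tilde J\ic q$ with
\[ \tilde J(z)=\min_{v\in\mathcal H_0}F(z,v). \]
The functional $F$ is convex, continuously differentiable, and strongly convex in $v$. So the minimum is attained and $\tilde J$ is convex. At each point, $\tilde J$ is touched from above by a differentiable function $F(\cdot,v)$, and thus it is differentiable.

Take points $z_1,\dots,z_m$ with minimizers $v^1,\dots,v^m$, and put $Y_i=z_i+G_1+\int_0^1v^i_t\,dt$. At $(z_i,v^i)$, the gradient of $F$ in the first variable is $\nabla\tilde J(z_i)$, and its derivative along $\mathcal H_0$ is zero. Therefore, for all $h\in\R^n$ and $w\in\mathcal H_0$,
\[ \langle\nabla\tilde J(z_i),h\rangle=\E\Big[\Big\langle\nabla J(Y_i),h+\int_0^1w_t\,dt\Big\rangle+\int_0^1\dual{\nabla q(v^i_t),w_t}dt\Big]. \]
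For any matrix $M$ we may choose $h=M(z_j-z_k)$ and $w=M(v^j-v^k)$. The Brownian motion cancels in $Y_j-Y_k$, so that $h+\int_0^1w_t\,dt=M(Y_j-Y_k)$. We also have $\tilde J(z_i)=\E[J(Y_i)+\int_0^1q(v^i_t)\,dt]$. Since $\sum_jM_{ij}=0$, the expression $\Q_J$ is a linear combination of values $J(x_i)$ and of terms $\dual{\nabla J(x_i),M(x_j-x_k)}$. Taking this combination, we obtain
\begin{equation}\label{identity}
\Q_{\tilde J}(z_1,\dots,z_m)=\E\,\Q_J(Y_1,\dots,Y_m)+\E\int_0^1\Q_q(v^1_t,\dots,v^m_t)\,dt .
\end{equation}
Both terms on the right are nonnegative, so $\tilde J\in\K$.

For general $J$, the functions $J_k=(J\ic kq)*\rho_{1/k}$ belong to $\K$ by Lemma~\ref{closure} and have the smoothness assumed above. They converge to $J$ and satisfy $J\ic q\le J_k\le J*\rho_1$. Jensen's inequality and the choice $v=0$ give
\[ (J\ic q)(z)\le\tilde J_k(z)\le\E\,(J*\rho_1)(z+G_1)<\infty . \]
Thus a subsequence of $\tilde J_k$ converges locally uniformly to some $\tilde J\in\K$. All $J_k$ and $\tilde J_k$ have a common affine minorant, so both sides of \eqref{gauss} pass to the limit.
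\end{proof}

Let $\Lap J(\xi)=\log\int e^{\dual{\xi,y}-J(y)}dy$ be the logarithmic Laplace transform. Subtracting \eqref{gauss} from $q(x)$ and putting $\xi=Px$, we can write it as
\begin{equation}\label{laplace}
\Lap(J+q)=(\tilde J+q)^*.
\end{equation}
This leads to the following counterpart of Pr\'ekopa's theorem.

\begin{theorem}\label{prekopa}
Let $J\in\K$ with $e^{-J}$ integrable.
\begin{enumerate}
\item[(a)] If $\Lap J$ is finite everywhere, then $\Lap J\in\K'$.
\item[(b)] Suppose that all $M_{ij}$ vanish, and split $\R^n=\R^l\times\R^{n-l}$. Then the function $\Phi(x)=-\log\int e^{-J(x,y)}dy$ satisfies $\Q_\Phi\ge0$ on $\R^l$.
\end{enumerate}
In particular, if $J$ is $C$-symmetric and $e^{-J}$ is integrable, then $\Lap J$ and $\Phi$ are $C$-symmetric.
\end{theorem}

\begin{proof}
Let $q\in\K$ be any positive definite quadratic form; one exists by Lemma~\ref{closure}(ii). We claim that
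\begin{equation}\label{both}
-\log(e^{-J}*e^{-q})\in\K,\qquad\Lap(J+q)\in\K'.
\end{equation}
For elements of $\K$ with polynomial growth, this follows from \eqref{gauss}, \eqref{laplace} and Lemma~\ref{closure}(iii). In particular it holds for the functions $J\ic kq$. These increase to $J$, so dominated convergence proves \eqref{both}. Replacing $q$ by $\delta q$ and letting $\delta\downarrow0$ gives (a).

If all $M_{ij}$ vanish, the inequality makes sense in every dimension and is preserved under composition with affine maps. Restricting $q$ to a line shows that it holds for $t\mapsto t^2$, and hence for every positive definite form. So we may use \eqref{both} with $q_\delta(x,y)=\frac1{2\delta}|x|^2+\frac\delta2|y|^2$. Since $e^{-J}$ is continuous and decays exponentially, dominated convergence gives
\[ (2\pi\delta)^{-l/2}\,(e^{-J}*e^{-q_\delta})(x,0)\longrightarrow e^{-\Phi(x)}\qquad\text{as }\delta\to0. \]
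This proves (b). The last statement follows from Lemma~\ref{regular}, because switching does not change the inequality \eqref{main}.
\end{proof}

As an example, consider a linear inverse problem with an injective matrix $A$, data $y$, and posterior density proportional to $\exp(-\frac12|Ax-y|^2-J(x))$, where $J$ is $C$-symmetric. With $q(x)=\frac12|Ax|^2$, the posterior mean is $\nabla\Lap(J+q)(A^\top y)$. By \eqref{laplace}, it minimizes the Tikhonov functional
\[ \tfrac12|Ax-y|^2+\tilde J(x), \]
where $\tilde J$ does not depend on $y$. Such representations of posterior means go back to \cite{G11,LM13}. Proposition~\ref{effective} shows that the implicit penalty $\tilde J$ is again $C$-symmetric.

\section{The proof of Theorems~\ref{mainth} and \ref{general}}
We prove Theorem~\ref{general} by approximating $\varphi$ with elements of $\K$. They are produced by Sinkhorn's iteration in the following lemma.

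\begin{lemma}\label{sinkhorn}
Let $V\in\K$ and $W\in\K'$. For each $\eps>0$ there are a strongly convex function $\varphi_\eps\in\K$ and a probability measure $\pi_\eps$ on $\R^n\times\R^n$ such that
\begin{equation}\label{gap}
\int\Delta_\eps\,d\pi_\eps\le n\eps,\qquad\text{where }\ \Delta_\eps(x,y)=\varphi_\eps(x)+\varphi_\eps^*(y)-\dual{x,y}\ge0,
\end{equation}
and such that the marginals of $\pi_\eps$ tend to $\mu$ and $\nu$ in total variation as $\eps\to0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{closure}, there is a positive definite form $q\in\K$, and $q^*\in\K'$. Let $V_\eps$ and $W_\eps$ be $V+\eps q$ and $W+\eps q^*$, with constants added so that $\mu_\eps=e^{-V_\eps}dx$ and $\nu_\eps=e^{-W_\eps}dy$ are probability measures. These tend to $\mu$ and $\nu$ in total variation. Fix $\eps$, put $g_0=0$, and define
\begin{align*}
f_k(x)&=\eps\log\int e^{(\dual{x,y}-g_k(y))/\eps}\,d\nu_\eps(y)=\eps\,\Lap(W_\eps+g_k/\eps)(x/\eps),\\
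g_{k+1}(y)&=\eps\log\int e^{(\dual{x,y}-f_k(x))/\eps}\,d\mu_\eps(x)=\eps\,\Lap(V_\eps+f_k/\eps)(y/\eps).
\end{align*}
At each step $\Lap$ is applied to a strongly convex function, so the result is finite and grows at most quadratically. In particular, $f_k$ and $g_k$ are integrable for $\mu_\eps$ and $\nu_\eps$. By induction, Theorem~\ref{prekopa}(a), applied alternately to $\K'$ and $\K$, gives $f_k\in\K$ and $g_k\in\K'$.

The measure
\[ \gamma_k=e^{(\dual{x,y}-f_k(x)-g_k(y))/\eps}\,\mu_\eps\otimes\nu_\eps \]
has first marginal $\mu_\eps$ and second marginal $\sigma_k=e^{(g_{k+1}-g_k)/\eps}\nu_\eps$. Set $I_k=\int f_k\,d\mu_\eps+\int g_k\,d\nu_\eps$. Since $\gamma_k$ has mass one, Jensen's inequality bounds $I_k$ from below by $\iint\dual{x,y}d\mu_\eps\,d\nu_\eps$. By Fubini's theorem, $\int e^{(f_{k+1}-f_k)/\eps}d\mu_\eps=1$, and hence $\int f_{k+1}\,d\mu_\eps\le\int f_k\,d\mu_\eps$. It follows that
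\[ I_k-I_{k+1}\ge\int(g_k-g_{k+1})\,d\nu_\eps=\eps\,\mathrm{KL}(\nu_\eps\,|\,\sigma_k). \]
These relative entropies are therefore summable. By Pinsker's inequality, we can choose $k$ such that $\sigma_k$ is within $\eps$ of $\nu_\eps$ in total variation. Put $\pi_\eps=\gamma_k$ and $\varphi_\eps=f_k+\eps V_\eps\in\K$.

Under $\pi_\eps$, the conditional density of $x$ given $y$ is proportional to $e^{-\Delta_\eps(x,y)/\eps}$. The function $\Delta_\eps(\cdot,y)$ is strongly convex and attains its minimum $0$ at some point $x_y$. Convexity and integration by parts give
\[ \int\Delta_\eps\,e^{-\Delta_\eps/\eps}dx\le\int\dual{\nabla_x\Delta_\eps,x-x_y}e^{-\Delta_\eps/\eps}dx=n\eps\int e^{-\Delta_\eps/\eps}dx, \]
which proves \eqref{gap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{general}]
Adding a constant to $\varphi_\eps$ does not change $\Delta_\eps$, so we assume $\varphi_\eps(0)=0$. The marginals of $\pi_\eps$ converge. Hence, along a sequence $\eps\to0$, the measures $\pi_\eps$ converge weakly to a coupling $\pi$ of $\mu$ and $\nu$.

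Let $(x,y)\in\operatorname{supp}\pi$. Every open neighborhood $N$ of this point has $\liminf\pi_\eps(N)>0$, while $\pi_\eps(\Delta_\eps>\sqrt\eps)\le n\sqrt\eps$ by \eqref{gap}. So there are points $(x_\eps,y_\eps)\to(x,y)$ with $\Delta_\eps(x_\eps,y_\eps)\le\sqrt\eps$, that is,
\begin{equation}\label{subgrad}
\varphi_\eps(z)\ge\varphi_\eps(x_\eps)+\dual{y_\eps,z-x_\eps}-\sqrt\eps\qquad\text{for all }z.
\end{equation}
Taking $z=0$ shows that $\varphi_\eps(x_\eps)$ is bounded above. Since $\mu$ has full support, the first components $x$ of points in $\operatorname{supp}\pi$ are dense in $\R^n$. Any closed ball thus lies in the interior of the convex hull of finitely many of them, and $\varphi_\eps$ is uniformly bounded above on that ball for small $\eps$. A lower bound follows from $\varphi_\eps(z)\ge-\varphi_\eps(-z)$.

A subsequence of $\varphi_\eps$ therefore converges locally uniformly to some $\psi\in\K$. By \eqref{subgrad}, $y\in\partial\psi(x)$ for all $(x,y)\in\operatorname{supp}\pi$. As $\psi$ is differentiable $\mu$-almost everywhere, $\nabla\psi$ pushes $\mu$ forward to $\nu$. By uniqueness, $\varphi-\psi$ is constant, and so $\varphi\in\K$.
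\end{proof}

\begin{proof}[Proof of Theorem~\ref{mainth}]
Apply Theorem~\ref{general} to $\Q_J=CB_J(x_1,x_2)-B_J(x_2,x_1)$. Here $\K=\K'$, and Lemma~\ref{regular} gives the $C$-symmetry of $\varphi$ and the estimate \eqref{holder}.

For sharpness, let $c_p$ be the least constant in \eqref{main} for $|t|^p$, $p\ge2$. As in \eqref{taylor},
\[ c_p=\max_{x^2+y^2=1}\frac{\int_0^1s\,|x+s(y-x)|^{p-2}ds}{\int_0^1(1-s)\,|x+s(y-x)|^{p-2}ds}. \]
So $c_p$ is continuous in $p$, $c_2=1$, and the choice $x=0$ gives $c_p\ge p-1$. Choose $p$ with $c_p=C$. On $\R$, let $V=|x|^p$ and $W=|y|^{p/(p-1)}$, up to normalizing constants. Both are $C$-symmetric by \eqref{dualf}. The map $T$ is odd and satisfies $\mu([x,\infty))=\nu([T(x),\infty))$. Taking logarithms shows that $T(x)/x^{p-1}\to1$ as $x\to\infty$. Hence $s^{-p}\varphi(sx)\to|x|^p/p$ as $s\to\infty$. By Lemma~\ref{closure}(i), $\varphi$ admits no constant smaller than $c_p=C$.

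The optimal map from $\nu$ to $\mu$ grows like $|y|^{1/(p-1)}$. Taking $x=0$, $y=1$ and $R\to\infty$ in \eqref{holder} for this map shows that the exponent cannot exceed $\frac1{p-1}$. This number is at most $2/C$ by \eqref{kind}. Products of these measures give the same conclusions in every dimension.
\end{proof}

It remains to derive the other cases mentioned in the introduction. For a matrix $M$, the inequality
\begin{equation}\label{twopoint}
\dual{\nabla J(x)-\nabla J(y),M(x-y)}\ge0
\end{equation}
is of the form $\Q_J\ge0$ with $m=2$, and switching replaces $M$ by $M^\top$.

To recover the contraction theorem, use $V(x)+\frac12|s|^2$ and $W(y)+\frac12|s|^2$ on $\R^{2n}$, up to constants. Their Brenier potential is $\varphi(x)+\frac12|s|^2$. Take $M(h,s)=(h-2s,s)$ and minimize over the increment of $s$. Then \eqref{twopoint} becomes $|\nabla V(x)-\nabla V(y)|^2\le\dual{\nabla V(x)-\nabla V(y),x-y}$, which for convex $V$ means $D^2V\le I$. The switched inequality becomes $D^2W\ge I$, and the conclusion is $D^2\varphi\le I$.

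\begin{proof}[Proof of Corollary~\ref{qc}]
We use the description of such potentials by $\delta$-monotonicity, as in \cite{KM05}. Let $\delta=2\sqrt K/(K+1)$. By Kantorovich's inequality and its sharpness, a positive semidefinite matrix $H$ has $\lambda_{\max}\le K\lambda_{\min}$ if and only if $\dual{Hh,h}\ge\delta|Hh||h|$ for all $h$. Equivalently, $\dual{Hh,(I-\delta O)h}\ge0$ for all $h$ and all orthogonal matrices $O$.

Integrating and differentiating along segments, we see that a smooth convex $J$ has dilatation at most $K$ exactly when \eqref{twopoint} holds for all $M=I-\delta O$. By mollification, the same is true for every convex $J$. This family of matrices is closed under transposition, so Theorem~\ref{general} applies. Finally, if $V$ is a quadratic form and $W=V^*$, both up to constants, then $T=\nabla V$. This shows sharpness.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{metric}]
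Write $S_J(x,y)=B_J(x,y)+B_J(y,x)$ and $t^{[a]}=|t|^a\operatorname{sign}t$. For real $s,t$ and $r>1$,
\[ \frac{4(r-1)}{r^2}\big(s^{[r/2]}-t^{[r/2]}\big)^2\le(s-t)\big(s^{[r-1]}-t^{[r-1]}\big)\le2\big(s^{[r/2]}-t^{[r/2]}\big)^2. \]
The left inequality is the Cauchy--Schwarz inequality for $\int_t^s|u|^{r/2-1}du$. The right one follows from the inequality of arithmetic and geometric means if $st\ge0$. If $st<0$, it holds because the middle term is at most $2(|s|^r+|t|^r)$. The ratio of the two constants is $\frac12(r+\frac r{r-1})\le p$.

Let $\mathcal E$ be the closed convex cone of $m\times m$ matrices $S$ such that $D\le S\le pD$ entrywise for some matrix $D$ of squared Euclidean distances. Summing the scalar inequalities shows that all matrices $(S_V(x_i,x_j))$ and $(S_W(x_i,x_j))$ lie in $\mathcal E$. An inequality $\sum a_{ij}S_J(x_i,x_j)\ge0$ is unchanged by switching. So by Theorem~\ref{general}, no hyperplane through the origin strictly separates $(S_\varphi(x_i,x_j))$ from $\mathcal E$, and this matrix lies in $\mathcal E$ as well.

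By Tychonoff's theorem, there is a single kernel $D$ on $\R^n\times\R^n$ with $D\le S_\varphi\le pD$ whose finite restrictions are all matrices of squared Euclidean distances. Then $D(x,y)=\|\Psi(x)-\Psi(y)\|^2$ for a map $\Psi$ into a Hilbert space. Since $S_\varphi(x+h,x)=\dual{D^2\varphi(x)h,h}+o(|h|^2)$ locally uniformly, $\Psi$ does not increase the length of curves. The Cauchy--Schwarz inequality along a segment gives $d_\varphi^2\le S_\varphi$. Altogether,
\[ \|\Psi(x)-\Psi(y)\|^2\le d_\varphi(x,y)^2\le S_\varphi(x,y)\le p\,\|\Psi(x)-\Psi(y)\|^2. \]
As $\varphi$ is strictly convex, $S_\varphi(x,0)\to\infty$ when $|x|\to\infty$. Closed $d_\varphi$-balls are thus compact, and the metric is complete.
\end{proof}

\end{document}
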